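# The Price of Fitting Once: Minimax Rates for Randomization Tests Built from Unit-Level Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomization test can use a model of the conditional average treatment effect (CATE) without refitting or sample splitting if the model never sees the assignments. We determine what this costs when the statistic is a sum of unit-level scores. We study a balanced, completely randomized staggered-adoption experiment with $N$ units, Gaussian errors, uniform $d$-dimensional covariates and an arbitrary bounded outcome mean. The CATE has a known lag profile and Hölder smoothness $s$. For upper-tail tests with assignment-free scores, the minimax detection rate is $N^{-1/4}$ for every $s$. No fitting method improves it, even with the outcome mean and the unsigned CATE supplied. Sample splitting attains $N^{-2s/(4s+d)}$, which is polynomially faster when $s>d/4$. More generally, we find the rate up to constants for tests that reject when any of $m$ sums is large and whose scores use $M\le N/2$ prespecified assignments. When $s>d/4$, assignment-free tests of this form match sample splitting if and only if $\log m\gtrsim N^{d/(4s+d)}$. The proof rests on a comparison inequality for intersections of halfspaces with arbitrary weights on the Boolean cube.

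## 1 Introduction

A treatment rolled out over time may help some units and harm others. A job-training program, for example, may raise the earnings of young workers and lower those of older workers who leave steady jobs to attend. Such effects can cancel on average, so a powerful test needs a model of how they vary with covariates.

Randomization tests (Fisher, 1935) can use such a model and keep their finite-sample validity. The usual ways to do so are to refit the model for every simulated assignment or to fit it on a separate subsample. Zheng and Zhang (2026) give a third way. They estimate the CATE up to sign from covariates and outcomes alone, select a sign for each unit under each candidate assignment, and sum the resulting scores. In a balanced Gaussian design with geometrically decaying effects, their oracle test has nontrivial power against heterogeneity of size $N^{-1/4}$, where covariate adjustment has none. A test that knows the signs has power at size $N^{-1/2}$.

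This leaves room for improvement when the CATE is smooth. Nearby units then share a sign, and a better assignment-free fit might exploit this. In this article we show that no fit can, as long as the test rejects for large values of one sum of unit-level scores. In the Gaussian model of Section 3, the detection rate of this whole class is $N^{-1/4}$ at every smoothness level. A sample-split test is polynomially better whenever $s>d/4$.

We then ask what it takes to close the gap. One can take a maximum of $m$ sums, which includes two-sided tests and Bonferroni combinations of several fits. One can also reveal $M\le N/2$ prespecified assignments to the fitting procedure. Theorem 1 shows that the minimax rate is

$$
\min\Big\{N^{-1/4},\ \ M^{-1/2}\vee(NM)^{-\frac{s}{4s+d}},\ \ (N\log m)^{-\frac{s}{2s+d}}\vee N^{-\frac{2s}{4s+d}}\Big\}.
$$

The lower bound holds for tests that know the outcome mean and the unsigned CATE, and the tests attaining it use neither. The minimax rate is therefore determined by $m$ and $M$, and estimating effect magnitudes cannot change it.

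The lower bound does not follow from the usual information argument. The hard alternatives are easy to detect from the full data, so the proof must use the form of the test. We also cannot use a normal approximation, because the scores may be arbitrarily irregular functions of all the outcomes. We instead represent the design by independent swaps, in which the acceptance region is an intersection of halfspaces, and prove a comparison inequality for such sets.

Section 2 reviews related work and Section 3 defines the model and the tests. Section 4 gives the minimax rate and the lower bound. Section 5 constructs matching tests, and Section 6 discusses the results. All proofs are in the appendix.

## 2 Related work

The closest line of work is on model-assisted randomization tests, which goes back at least to Rosenbaum (2002). Guo, Lee and Toulis (2025) refit a prediction model for each draw and bound the Type II error. Zhang and Gao (2025) divide the assignments adaptively between fitting and testing. We take our model, and the $N^{-1/4}$ scale, from the power comparison of Zheng and Zhang (2026, Theorem 4). These papers analyze particular tests. We bound the power of all tests of a given form, over all ways of fitting the scores.

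A second line is minimax testing. The rate $N^{-2s/(4s+d)}$ and the random-sign prior are classical (Ingster and Suslina, 2003), and the elbow at $N^{-1/4}$ appears in regression testing (Guerre and Lavergne, 2002). Permutation tests and sample-split U-statistics attain minimax rates in related problems (Kim, Balakrishnan and Wasserman, 2022; Kim and Ramdas, 2024), and our upper bounds use similar calculations. Szabó et al. (2023) prove lower bounds for combining statistics from independent studies. Each of their statistics sees one study, whereas each of ours may use all covariates and outcomes.

A third line concerns intersections of halfspaces. De, Nadimpalli and Servedio (2023) show that approximating the $n$-dimensional ball of Gaussian measure $1/2$ takes $2^{\Theta(\sqrt n)}$ halfspaces. This is the Gaussian counterpart of our exponential requirement on $m$. Like their construction, our maximum test adapts the random polytope of Nazarov (2003). On the cube, Kane (2014) bounds the noise sensitivity of these sets, and O'Donnell, Servedio and Tan (2019) bound the mass near their boundaries. Lemma 2 is a version of the latter bound, proved with Kane's argument and the bucketing idea of Peres (2004). To our knowledge, Theorem 2 and the reduction to it from complete randomization are new.

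## 3 Setup

There are $N$ units, $T\ge2$ periods and $K=T+1$ cohorts. Unit $i$ starts treatment at time $A_i\in[K]$, where $A_i=K$ means never. The vector $A$ is uniform over allocations with exactly $N/K$ units per cohort. The covariates $X_i$ are independent and uniform on $[0,1]^d$.

The CATE at lag $l$ is $\tau_l(x)=f(x)b_l$, where $b_0,\dots,b_{T-1}$ are fixed and known and $b_0\ne0$. This includes lag-invariant and geometrically decaying effects. Define the centered treatment paths $h_c\in\mathbb R^T$ by

$$
(h_c)_t=\mathbf 1_{\{c\le t\}}b_{t-c}-\frac1K\sum_{l=0}^{t-1}b_l,\qquad c\in[K],\ t\in[T].
$$

These vectors are distinct and sum to zero. The outcome vectors are

$$
Y_i=\mu(X_i)+f(X_i)h_{A_i}+Z_i,\qquad Z_i\sim N(0,I_T), \tag{1}
$$

where $A$, the $X_i$ and the $Z_i$ are mutually independent. Thus $\mu(x)=\mathbb E[Y_i\mid X_i=x]$. The same error enters all potential outcomes of a unit, so $f=0$ gives the sharp null of no effect.

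We assume only that $\mu$ is measurable with $\sup_x\|\mu(x)\|\le L$. The function $f$ lies in the Hölder ball $\mathcal H^s(L)$, where $s>0$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We write $\|f\|_2$ for the norm in $L^2[0,1]^d$.

### 3.1 Tests built from unit-level scores

For $0\le M\le N$, the data available for fitting are

$$
\mathcal D_M=(X_1,\dots,X_N,\ Y_1,\dots,Y_N,\ A_1,\dots,A_M,\ U),
$$

where $U$ is independent auxiliary randomness.

**Definition 1.** The class $\mathcal T(m,M)$ consists of the tests that have level $\alpha$ when $f=0$ and reject exactly when

$$
\sum_{i=1}^N\psi_{\ell i}(A_i)>t_\ell\quad\text{for some }\ell\in[m]. \tag{2}
$$

The scores $\psi_{\ell i}:[K]\to\mathbb R$ and the thresholds $t_\ell$ are arbitrary measurable functions of $\mathcal D_M$.

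For a statistic $\Gamma(a)$ determined by $\mathcal D_M$ and a candidate allocation $a$, the randomization $p$-value is

$$
\hat p=\mathbb P\{\Gamma(\tilde A)\ge\Gamma(A)\mid\mathcal D_M,A\}. \tag{3}
$$

Here $\tilde A$ is drawn uniformly from the balanced allocations that agree with $A$ on $[M]$. Rejecting when $\hat p\le\alpha$ is valid under the sharp null. It is the same as rejecting when $\Gamma(A)$ exceeds a quantile that depends only on $\mathcal D_M$. This gives the following examples.

- The global-null tests of Zheng and Zhang (2026) lie in $\mathcal T(1,0)$ for every choice of outcome model and unsigned CATE estimator. Their sign for unit $i$ depends on the candidate allocation only through $a_i$, so it is part of the score. Monte Carlo draws can be included in $U$.
- A two-sided version lies in $\mathcal T(2,0)$. A maximum or minimum-$p$ combination of $m$ assignment-free fits lies in $\mathcal T(m,0)$.
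- A sample-split test that sums scores over the held-out units lies in $\mathcal T(1,M)$, where $M$ is the training size.
- Every level-$\alpha$ test lies in $\mathcal T(1,N)$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1/2$. The *separation radius* $r_N(m,M)$ is the infimum of the $r$ for which some test in $\mathcal T(m,M)$ has power at least $1-\beta$ for all $\mu$ and all $f\in\mathcal H^s(L)$ with $\|f\|_2\ge r$. Unless stated otherwise, constants depend only on $(T,b,d,s,L,\alpha,\beta)$.

## 4 Limits of assignment-free fitting

### 4.1 The minimax rate

Define

$$
r^{\rm split}_N(M)=M^{-1/2}\vee(NM)^{-\frac s{4s+d}},\qquad
r^{\max}_N(m)=(N\log m)^{-\frac s{2s+d}}\vee N^{-\frac{2s}{4s+d}},
$$

with $r^{\rm split}_N(0)=r^{\max}_N(1)=\infty$.

**Theorem 1 (Minimax rate).** *Under the model of Section 3, for all sufficiently large $N$ and uniformly over $m\ge1$ and $0\le M\le N/2$,*

$$
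r_N(m,M)\asymp\min\big\{N^{-1/4},\ r^{\rm split}_N(M),\ r^{\max}_N(m)\big\}.
$$

*The radius for unrestricted tests is $r_N(1,N)\asymp\min\{N^{-1/4},N^{-2s/(4s+d)}\}$.*

The table gives the exponent $\gamma$ in $r_N\asymp N^{-\gamma}$ for the main cases.

| Tests | $s\le d/4$ | $d/4<s\le d/2$ | $s>d/2$ |
|---|---|---|---|
| One assignment-free sum | $1/4$ | $1/4$ | $1/4$ |
| A fixed number $m\ge2$ of such sums | $1/4$ | $1/4$ | $s/(2s+d)$ |
| One sum, half the assignments revealed | $1/4$ | $2s/(4s+d)$ | $2s/(4s+d)$ |
| All tests | $1/4$ | $2s/(4s+d)$ | $2s/(4s+d)$ |

Assignment-free fitting is thus rate-optimal for rough effects. For $s>d/4$, the theorem has two further consequences.

- With $M=0$, the optimal rate is attained if and only if $\log m\gtrsim N^{d/(4s+d)}$.
- With $m=1$, the radius is $o(N^{-1/4})$ if and only if $M/\max\{N^{1/2},N^{d/(4s)}\}\to\infty$. It has the optimal order if and only if $M\asymp N$.

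The gap can also be stated in terms of power.

**Corollary 1.** *Let $s>d/4$ and $\max\{1/4,s/(2s+d)\}<\gamma<2s/(4s+d)$. For large $N$ there is a finite family $\mathcal F_N\subset\mathcal H^s(L)$ whose members share the same $|f|$ and satisfy $\int f=0$ and $\|f\|_2\asymp N^{-\gamma}$, with the following properties for every $\mu$.*

*(i) If $\log(2m_N)=N^{o(1)}$, every test in $\mathcal T(m_N,0)$ has average power at most $\alpha+o(1)$ over $\mathcal F_N$.*

*(ii) A randomization test in $\mathcal T(1,\lfloor N/2\rfloor)$ has power tending to one uniformly over $\mathcal F_N$.*

### 4.2 A comparison inequality on the cube

Partition $[n]$ into blocks $I_1,\dots,I_k$, and let $j(i)$ be the block containing $i$. For $w\in(-1,1)^n$, define a law $Q_w$ on $\{-1,1\}^n$ as follows. Draw independent uniform signs $\eta_1,\dots,\eta_k$. Then draw the coordinates independently with means $\eta_{j(i)}w_i$. In particular, $Q_0$ is uniform.

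**Theorem 2 (Comparison inequality).** *Let $\Delta=\max_j\sum_{i\in I_j}w_i^2$. If $\mathcal P$ is an intersection of $m$ halfspaces, then for a universal constant $C$,*

$$
Q_w(\mathcal P^c)\le Q_0(\mathcal P^c)+C\{\Delta\log(2m)\}^{1/3}.
$$

The bound does not involve $n$, $k$ or the weights of the halfspaces. It can be small even when $Q_w$ and $Q_0$ are nearly singular, as happens for many blocks of small biases with $k\Delta^2$ large.

### 4.3 The lower bound with known magnitudes

Fix a smooth function $u\not\equiv0$ supported inside $(0,1)^d$, with $|u|\le1$ and $\int u=0$. Divide $[0,1/4]^d$ into $k=J^d$ equal cubes $\mathcal X_j$, and let $u_j$ be $u$ translated and rescaled to $\mathcal X_j$. For $\theta\in(0,1]$, set

$$
f_\eta=\theta\sum_{j=1}^k\eta_ju_j,\qquad\eta\in\{-1,1\}^k. \tag{4}
$$

These functions all have the same magnitude $|f_\eta|$.

**Proposition 1 (Finite-sample lower bound).** *Fix $\mu$. Consider a test of the form (2) whose rejection probability at $(\mu,0)$ is at most $\alpha$. Let $\bar P$ be its power at $(\mu,f_\eta)$, averaged over $\eta$, and put*

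$$
\mathcal E=N^{-1/2}+\sqrt N\,\theta^2+\big\{M\theta^2\min(1,N\theta^2/k)\big\}^{1/2}.
$$

*For a constant $C$ depending only on $T$ and $b$, the following hold.*

*(a) For all $m$ and $M$, $\ \bar P\le\alpha+C\mathcal E+C\{\theta^2(N/k+\log k)\log(2m)\}^{1/3}$.*

*(b) If $m=1$, then $\bar P\le1/2+\alpha+C\mathcal E$.*

*(c) If $M=N$, then $\bar P\le\alpha+C\mathcal E$.*

The test may be designed with knowledge of $\mu$ and $|f_\eta|$, so the bound covers the oracle test of Zheng and Zhang (2026). The term $\sqrt N\theta^2$ bounds what can be gained from second moments. The term involving $M$ bounds what the revealed assignments say about the signs. The last term in (a) bounds what can be gained by trying $m$ sums.

### 4.4 Summary of assumptions

The lower bound needs Gaussian errors, the form (2), and a revealed set chosen in advance. It holds the marginal mean $\mu$ fixed, so the control mean changes with $\eta$. If the control mean were known, the signs could be learned from $\mu$, and the bound would not apply.

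The proof of Proposition 1 uses the design only through complete randomization and the fact that $h_{A_i}$ is bounded with mean zero. That proposition therefore also holds for unequal cohort sizes and for completely randomized parallel-group and crossover trials, with $h_c$ centered by the cohort proportions. The tests below use balance, $T\ge2$, and knowledge of $b$ and $s$.

## 5 Tests that attain the rate

Choose a unit vector $e\in\mathbb R^T$ for which the numbers $\delta_c=e^\top h_c$ are distinct, and write $W_i=e^\top Y_i$.

**A second-moment statistic.** Let $q\in\mathbb R^K$ be the residual from the least-squares regression of $\delta_c^2$ on $(1,\delta_c)$ over $c\in[K]$. Since $K\ge3$, we have $q\ne0$. Define

$$
\Gamma_1(a)=\sum_{i=1}^Nq_{a_i}W_i^2 .
$$

The remaining statistics use a series basis tuned to a target radius $r\le1$. Divide $[0,1]^d$ into $\lceil r^{-1/s}\rceil^d$ equal cubes. Let $\Phi(x)\in\mathbb R^p$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil s\rceil-1$, so that $p\asymp r^{-d/s}$. Let $\chi_c\in\mathbb R^K$ be the $c$th coordinate vector minus $K^{-1}\mathbf 1$. Put

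$$
V_i(c)=W_i\,\chi_c\otimes\Phi(X_i),\qquad S(a)=\sum_{i=1}^NV_i(a_i).
$$

**A sample-split statistic.** For $1\le M\le N/2$, take $r=r_N^{\rm split}(M)$ and

$$
\Gamma_2(a)=\sum_{i>M}\Big\langle\sum_{i'\le M}V_{i'}(A_{i'}),\ V_i(a_i)\Big\rangle .
$$

This weights each held-out outcome by a series estimate of its centered treatment effect.

**A maximum over random directions.** For $m\ge2$, take $r=r_N^{\max}(m)$. Draw independent standard normal vectors $G_\ell\in\mathbb R^{Kp}$, and let

$$
\Gamma_3(a)=\max_{\ell\le\lfloor m/2\rfloor}|\langle G_\ell,S(a)\rangle| .
$$

The randomization tests based on $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ lie in $\mathcal T(1,0)$, $\mathcal T(1,M)$ and $\mathcal T(m,0)$, respectively. For comparison, let $\Gamma_4(a)=\|S(a)\|^2$ with $r=N^{-2s/(4s+d)}$. This statistic uses no sample splitting, but it is not a sum of unit-level scores.

**Proposition 2 (Upper bounds).** *For every $\alpha,\beta\in(0,1)$ there is a constant $C$ such that each of the four tests has power at least $1-\beta$ for all $\mu$ and all $f\in\mathcal H^s(L)$ with $\|f\|_2\ge Cr$. Here $r=N^{-1/4}$ for $\Gamma_1$, and $r$ is the target radius for the other three.*

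## 6 Discussion

Within the class (2) and our Gaussian model, the minimax rate is attained without any estimate of the unsigned CATE. A fitted magnitude can still improve constants, and it can matter greatly in small samples with large effects. Our results therefore do not conflict with the simulations of Zheng and Zhang (2026). They show that the advantage over sample splitting reverses for weak, sufficiently smooth effects.

The loss comes from combining assignment-free fitting with additivity. Once the scores are fixed, a sum cannot check whether the assignments of nearby units point in the same direction. Sample splitting makes this check across two subsamples, and $\Gamma_4$ makes it across all pairs of units. Since $\Gamma_4$ has a closed form, recomputing it for each draw is a simple way to recover the smooth rate.

We have not determined the sharp constants. Our lower bound also does not cover adaptively revealed assignments, as in Zhang and Gao (2025), or other combination rules such as Fisher's method.

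## Appendix A. Technical proofs

We first deduce the main results from Propositions 1 and 2. We then prove Theorem 2 and the two propositions. The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1 and Corollary 1

*Upper bounds.* The classes $\mathcal T(m,M)$ increase in both arguments, so we may use whichever of $\Gamma_1,\Gamma_2,\Gamma_3$ has the smallest radius in Proposition 2. For unrestricted tests, note that $r_N^{\rm split}(\lfloor N/2\rfloor)\asymp N^{-2s/(4s+d)}$.

*The alternatives.* The Hölder norm of $f_\eta$ in (4) is at most $C\theta J^s$. Take $J=\lfloor c_1\theta^{-1/s}\rfloor$ with $c_1$ a small constant. For small $\theta$ we then have

$$
f_\eta\in\mathcal H^s(L),\qquad k\asymp\theta^{-d/s},\qquad\|f_\eta\|_2=4^{-d/2}\|u\|_2\,\theta .
$$

Let $r$ be the claimed rate, and put $\theta=\kappa r$ for a small constant $\kappa\in(0,1)$. It suffices to show $\bar P<1-\beta$ for every test in the class.

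*Lower bounds.* Since $r\le N^{-1/4}$, we have $\sqrt N\theta^2\le\kappa^2$.

Suppose first that $r\le N^{-2s/(4s+d)}$. This case includes unrestricted tests. Then $N^2\theta^4/k\le CN^2\theta^{4+d/s}\le C\kappa^4$. Regarding the test as a member of $\mathcal T(1,N)$, Proposition 1(c) gives $\bar P\le\alpha+C\kappa^2+CN^{-1/2}$.

Now suppose that $r>N^{-2s/(4s+d)}$, which forces $s>d/4$. Since $r\le r_N^{\rm split}(M)$,

$$
M\theta^2\min(1,N\theta^2/k)\le\min\{M\theta^2,\ CMN\theta^{4+d/s}\}\le C\kappa^2 .
$$

Hence $\mathcal E\le C\kappa+N^{-1/2}$. If $m=1$, Proposition 1(b) gives $\bar P\le1/2+\alpha+C\kappa+CN^{-1/2}$.

If $m\ge2$, then $r\le r_N^{\max}(m)$ implies $r\le(N\log m)^{-s/(2s+d)}$. Also $k\le C\kappa^{-d/s}N^{2d/(4s+d)}$, and this power of $N$ is less than one. Thus $\log k\le N/k$ for large $N$, and

$$
\theta^2(N/k+\log k)\log(2m)\le CN\theta^{2+d/s}\log m\le C\kappa^2 .
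$$

Proposition 1(a) gives $\bar P\le\alpha+C\kappa^{2/3}+CN^{-1/2}$.

Because $\alpha+\beta<1/2$, each of these bounds is below $1-\beta$ for small $\kappa$ and large $N$, uniformly in $m$ and $M$. This proves the theorem.

For the corollary, take $\theta=N^{-\gamma}$ and $\mathcal F_N=\{f_\eta\}$. The quantities $\sqrt N\theta^2$, $N\theta^2/k$ and $\theta^2\log k$ all decay polynomially, so Proposition 1(a) gives (i). Proposition 2 for $\Gamma_2$ gives (ii), since $\beta$ is arbitrary and the test does not depend on it. ∎

### A.2 Proof of Theorem 2

The proof uses two lemmas. The first describes how quickly the coordinates of a block reveal its sign.

**Lemma 1.** *Let $y\sim Q_w$, and list the coordinates of one block in any fixed order as $y_1,y_2,\dots$. Let $\eta$ be the sign of the block, and put $\hat\eta_0=0$ and $\hat\eta_i=\mathbb E[\eta\mid y_1,\dots,y_i]$. Then*

$$
\mathbb E[y_i\mid y_1,\dots,y_{i-1}]=w_i\hat\eta_{i-1},\qquad|\hat\eta_i-\hat\eta_{i-1}|\le2|w_i|,\qquad\mathbb E\hat\eta_i^2\le\sum_{i'\le i}w_{i'}^2 .
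$$

*Proof.* The first claim follows by conditioning on $\eta$. By Bayes' rule,

$$
\hat\eta_i-\hat\eta_{i-1}=\frac{w_iy_i(1-\hat\eta_{i-1}^2)}{1+\hat\eta_{i-1}w_iy_i}.
$$

The denominator is at least $1-|\hat\eta_{i-1}|>0$, which gives the second claim. The conditional variance of this martingale increment is $w_i^2(1-\hat\eta_{i-1}^2)^2/(1-\hat\eta_{i-1}^2w_i^2)\le w_i^2$. Summing gives the third. ∎

Write $\mathcal P=\{y:\langle x_\ell,y\rangle\le t_\ell\text{ for all }\ell\in[m]\}$. Let $\ell(y)$ be the first constraint that $y$ violates, with $\ell(y)=\infty$ on $\mathcal P$. Fix an integer $B\ge1$. Let $H_\ell$ index the $B$ entries of $x_\ell$ of largest magnitude, or all entries if $n\le B$. Define

$$
\sigma_\ell^2=\sum_{i\notin H_\ell}x_{\ell i}^2,\qquad
\mathcal P^-=\big\{y:\langle x_\ell,y\rangle\le t_\ell-\sigma_\ell/\sqrt B\text{ for all }\ell\big\}.
$$

**Lemma 2.** *With $\lambda=\sqrt{2\log(2m)/B}$, we have $Q_0(\mathcal P\setminus\mathcal P^-)\le384\lambda$.*

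*Proof.* Let $y$ be uniform. Independently, let $F\subset[n]$ contain each index independently with probability $1/B$. Write $y^F$ for $y$ with the coordinates in $F$ flipped, and $\mathbb E_F$ for the expectation over $F$ with $y$ fixed.

*Concentration.* For any $m$ functions $g_\ell(F,y_F)$ with values in $[-1,1]$,

$$
\mathbb E\max_\ell|\mathbb E_Fg_\ell-\mathbb Eg_\ell|\le\lambda. \tag{5}
$$

To see this, place each index independently and uniformly in one of $B$ buckets $F_1,\dots,F_B$. Each bucket has the law of $F$. Therefore $\mathbb E_Fg_\ell-\mathbb Eg_\ell$ is the average over partitions of

$$
\frac1B\sum_{v=1}^B\big\{g_\ell(F_v,y_{F_v})-\mathbb E_y\,g_\ell(F_v,y_{F_v})\big\}.
$$

For a fixed partition, the summands are independent and centered, and each lies in an interval of length two. Hoeffding's lemma and Jensen's inequality show that $\mathbb E_Fg_\ell-\mathbb Eg_\ell$ is sub-Gaussian with variance proxy $1/B$. The sub-Gaussian maximal inequality gives (5).

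*A flip rarely leaves $\mathcal P$.* Put $D_\ell=\sum_{i\in F}x_{\ell i}y_i$, so that $\langle x_\ell,y^F\rangle=\langle x_\ell,y\rangle-2D_\ell$. Let $\xi_\ell=\operatorname{sgn}D_\ell$, with $\operatorname{sgn}0=0$ and $\xi_\infty=0$. If $\ell(y)<\ell(y^F)$, then $\xi_{\ell(y)}=1$. If $\ell(y^F)<\ell(y)$, then $\xi_{\ell(y^F)}=-1$. In every case,

$$
\mathbf 1\{\text{exactly one of }y,\,y^F\text{ is in }\mathcal P\}\le\xi_{\ell(y)}-\xi_{\ell(y^F)} .
$$

The map $(F,y)\mapsto(F,y^F)$ preserves the joint law and negates every $\xi_\ell$. Taking expectations, and applying (5) to the centered variables $\xi_\ell$, we obtain

$$
\mathbb P(y\in\mathcal P,\ y^F\notin\mathcal P)\le\mathbb E\,\xi_{\ell(y)}\le\lambda. \tag{6}
$$

*A flip often crosses the margin.* Let $g_\ell=\mathbf 1\{-2D_\ell\ge\sigma_\ell/\sqrt B\}$. We claim that $\mathbb Eg_\ell\ge1/192$. If $\sigma_\ell=0$, this follows from symmetry. Otherwise let $a=\min_{i\in H_\ell}x_{\ell i}^2$ and $\Sigma=\sum_{i\in F}\min(x_{\ell i}^2,a)$. Then

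$$
\mathbb E\Sigma=a+\sigma_\ell^2/B,\qquad\operatorname{Var}\Sigma\le a\,\mathbb E\Sigma\le(\mathbb E\Sigma)^2 .
$$

The Paley–Zygmund inequality gives $\mathbb P(\Sigma\ge\mathbb E\Sigma/2)\ge1/8$. Given $F$, the sum $D_\ell$ has second moment at least $\Sigma$, and its fourth moment is at most three times its squared second moment. The same inequality gives $\mathbb P(D_\ell^2\ge\Sigma/2\mid F)\ge1/12$. Hence $\mathbb P\{D_\ell^2\ge\sigma_\ell^2/(4B)\}\ge1/96$, and symmetry proves the claim.

If $y\in\mathcal P\setminus\mathcal P^-$, there is an $\ell$ for which $g_\ell=1$ implies $y^F\notin\mathcal P$. Thus

$$
\tfrac1{192}\mathbf 1\{y\in\mathcal P\setminus\mathcal P^-\}\le\mathbf 1\{y\in\mathcal P\}\,\mathbb P(y^F\notin\mathcal P\mid y)+\max_\ell|\mathbb E_Fg_\ell-\mathbb Eg_\ell| .
$$

Take expectations and apply (5) and (6). ∎

*Proof of Theorem 2.* We may assume that $0<\Delta\log(2m)\le1$.

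*A coupling.* Draw $y'\sim Q_w$. Order each block by decreasing $|w_i|$, and let $z_i=w_i\hat\eta_{i-1}$ be the conditional mean of $y_i'$ given its predecessors. By Lemma 1 and the ordering,

$$
|z_i|\le2|w_i|\sum_{i'<i}|w_{i'}|\le2\Delta,
$$

where the sum runs over the predecessors in the block. Given $y'$, obtain $y$ by flipping the coordinates independently with probabilities

$$
\pi_i=\mathbf 1\{y_i'z_i>0\}\frac{|z_i|}{1+|z_i|}\le2\Delta .
$$

Condition on the earlier coordinates of both $y'$ and $y$. If $z_i\ne0$, then $y_i=\operatorname{sgn}z_i$ with probability $\frac{1+|z_i|}2\cdot\frac1{1+|z_i|}=\frac12$. If $z_i=0$, then $y_i=y_i'$ is uniform. Hence $y\sim Q_0$.

*The change in each linear form.* For $\ell$ with $\sigma_\ell>0$, define

$$
E_\ell=\sigma_\ell^{-1}\sum_{i\notin H_\ell}x_{\ell i}(y_i'-y_i).
$$

We have $\operatorname{Var}(E_\ell\mid y')\le8\Delta$. The conditional mean is $\mathbb E[E_\ell\mid y']=\sum_je_{\ell j}$, where

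$$
e_{\ell j}=2\sigma_\ell^{-1}\sum_{i\in I_j\setminus H_\ell}x_{\ell i}y_i'\pi_i .
$$

These terms are independent over $j$. They are symmetric, because negating a block of $y'$ preserves its law and each $\pi_i$. Let $\sigma_{\ell j}^2=\sum_{i\in I_j\setminus H_\ell}x_{\ell i}^2$, and let $\eta_j^*$ be the maximum of $|\hat\eta_i|$ in block $j$. Since $\pi_i\le|w_i|\eta_j^*$, the Cauchy–Schwarz inequality gives

$$
|e_{\ell j}|\le2\sqrt\Delta\,(\sigma_{\ell j}/\sigma_\ell)\,\eta_j^* .
$$

By Lemma 1 and the maximal form of Azuma's inequality, $\mathbb P(\eta_j^*\ge t)\le2e^{-t^2/(8\Delta)}$. Thus $e_{\ell j}$ is sub-Gaussian with variance proxy $C\Delta^2\sigma_{\ell j}^2/\sigma_\ell^2$, and $\sum_je_{\ell j}$ has variance proxy $C\Delta^2$. It follows that

$$
\mathbb E\max_\ell\mathbb E[E_\ell^2\mid y']\le8\Delta+C\Delta^2\log(2m)\le C\Delta. \tag{7}
$$

*Conclusion.* Suppose that $y'\notin\mathcal P$ and $y\in\mathcal P^-$, and let $\ell=\ell(y')$. Then $\langle x_\ell,y'-y\rangle>\sigma_\ell/\sqrt B$. So either a coordinate in $H_\ell$ was flipped, or $\sigma_\ell>0$ and $E_\ell>B^{-1/2}$. Conditioning on $y'$ fixes $\ell$. The first event then has probability at most $2B\Delta$, and the second at most $B\,\mathbb E[E_\ell^2\mid y']$. By (7) and Lemma 2,

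$$
Q_w(\mathcal P^c)\le Q_0(\mathcal P^c)+384\sqrt{2\log(2m)/B}+CB\Delta .
$$

Take $B=\lceil\{\Delta\log(2m)\}^{-2/3}\log(2m)\rceil$. ∎

### A.3 Proof of Proposition 1

Write $R_i=Y_i-\mu(X_i)$. Let $P_1$ be the law of the data and $U$ with $\eta$ uniform, and let $P_0$ be the null law. We pass from $P_1$ to $P_0$ through three intermediate laws $P_2,P_3,P_4$. Throughout, we use Pinsker's inequality and $\mathrm{KL}\le\log(1+\chi^2)$.

Let $\mathcal I=\{i:X_i\in[0,1/4]^d\}$ and $\mathcal J=[N]\setminus\mathcal I$. By Hoeffding's inequality, $\mathbb P(|\mathcal I|>N/2)\le e^{-N/8}$. On that event, let the intermediate laws agree with $P_0$. We describe them below on the event $|\mathcal I|\le N/2$.

**1. Pairing the units.** Given $X$, draw a uniform injection $\iota:\mathcal I\to\mathcal J$, independently of the other variables. Let $P_2$ be the law under which

$$
R_i=f_\eta(X_i)\big(h_{A_i}-h_{A_{\iota(i)}}\big)+Z_i\quad(i\in\mathcal I),\qquad R_i=Z_i\quad(i\in\mathcal J).
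$$

The test does not observe $\iota$. Given $(X,A,\eta)$, the law of $R$ under $P_2$ is a mixture of shifts of its Gaussian law under $P_1$. The chi-squared divergence between these conditional laws satisfies

$$
1+\chi^2=\mathbb E_{\iota,\iota'}e^{\Lambda},\qquad\Lambda=\sum_{i\in\mathcal I}f_\eta(X_i)^2\big\langle h_{A_{\iota(i)}},h_{A_{\iota'(i)}}\big\rangle,
$$

where $\iota'$ is an independent copy of $\iota$. With $\bar h=|\mathcal J|^{-1}\sum_{i\in\mathcal J}h_{A_i}$, we have $\mathbb E_{\iota,\iota'}\Lambda\le N\theta^2\|\bar h\|^2$.

Reveal the values of $\iota$ and then $\iota'$ one at a time, as in Maurey (1979). The conditional laws given two choices of the next value are coupled by a transposition of $\mathcal J$, which changes at most two summands. The Doob martingale of $\Lambda$ therefore has at most $N$ increments, each bounded by $C\theta^2$. Hoeffding's lemma gives

$$
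\log(1+\chi^2)\le N\theta^2\|\bar h\|^2+CN\theta^4 .
$$

The vector $\bar h$ averages at least $N/2$ draws without replacement from a centered population, so $\mathbb E[\|\bar h\|^2\mid X]\le C/N$. Using $2\theta\le N^{-1/2}+\sqrt N\theta^2$, we obtain

$$
\mathrm{TV}(P_1,P_2)\le e^{-N/8}+C(\theta+\sqrt N\theta^2)\le C\mathcal E. \tag{8}
$$

**2. Independent swaps.** We can generate $A$ under $P_2$ as follows. Draw a uniform balanced allocation $A^0$ and independent uniform signs $\varepsilon_i$, $i\in\mathcal I$. Exchange the entries of $A^0$ at $i$ and $\iota(i)$ whenever $\varepsilon_i=-1$. These exchanges act as a bijection on balanced allocations, so $A$ is uniform and independent of $(X,\iota,\eta,U)$, as required.

Let $\mathcal G=(X,\iota,A^0,U)$, and let $j(i)$ index the cube containing $X_i$. For $i\in\mathcal I$,

$$
R_i=\zeta_iv_i+Z_i,\qquad\zeta_i=\eta_{j(i)}\varepsilon_i,\qquad v_i=\theta u_{j(i)}(X_i)\big(h_{A^0_i}-h_{A^0_{\iota(i)}}\big).
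$$

The vector $v_i$ is determined by $\mathcal G$, and $\|v_i\|\le C\theta$. Given $\mathcal G$, the $\zeta_i$ are independent uniform signs, and $(\zeta,R)$ is independent of $\eta$. Given $(\mathcal G,R)$, the $\zeta_i$ are independent with means

$$
w_i=\tanh(v_i^\top R_i).
$$

Since $\varepsilon_i=\eta_{j(i)}\zeta_i$, the conditional law of $\varepsilon$ given $(\mathcal G,R)$ is exactly $Q_w$, with blocks formed by the cubes.

**3. Removing the revealed assignments.** Let $\mathcal S=\{i\in\mathcal I:i\le M\text{ or }\iota(i)\le M\}$. Obtain $P_3$ from $P_2$ by keeping $(\mathcal G,R,\varepsilon_{\mathcal I\setminus\mathcal S})$ and replacing $\varepsilon_{\mathcal S}$ with fresh uniform signs. The allocation $A$ is recomputed from the new signs.

A sign with mean $z$ has Kullback–Leibler divergence at most $z^2$ from a uniform sign. Apply the chain rule with the coordinates in $\mathcal S$ listed last. By Lemma 1, the conditional divergence of $P_2$ from $P_3$ given $(\mathcal G,R)$ is at most

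$$
\sum_{i\in\mathcal S}w_i^2\min\Big\{1,\sum_{i'\ne i:\ j(i')=j(i)}w_{i'}^2\Big\}.
$$

Given $\mathcal G$, the $w_i$ are independent and $\mathbb E[w_i^2\mid\mathcal G]\le\|v_i\|^2+\|v_i\|^4\le C\theta^2$. By Jensen's inequality, the display has conditional mean at most $C\theta^2\sum_{i\in\mathcal S}\min(1,\theta^2n_i)$. Here $n_i$ counts the other units in the cube of unit $i$, with $n_i=0$ for $i\in\mathcal J$.

We have $\mathbb En_i\le N/k$ and $\mathbb P(i\in\mathcal S\mid X)\le\mathbf 1_{\{i\le M\}}+2M/N$. The latter bounds sum to $3M$. Another application of Jensen's inequality gives

$$
\mathrm{TV}(P_2,P_3)\le C\big\{M\theta^2\min(1,N\theta^2/k)\big\}^{1/2}\le C\mathcal E. \tag{9}
$$

**4. Using the form of the test.** Obtain $P_4$ from $P_3$ by replacing the remaining coordinates of $\varepsilon$ with fresh uniform signs as well. Condition on $(\mathcal G,R,\varepsilon_{\mathcal S})$, which has the same law under $P_3$ and $P_4$. This fixes $\mathcal D_M$, and hence all scores and thresholds.

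The pairs $\{i,\iota(i)\}$ are disjoint, so each sum in (2) is an affine function of $\varepsilon_{\mathcal I\setminus\mathcal S}$. The acceptance region is thus an intersection of $m$ halfspaces. The vector $\varepsilon_{\mathcal I\setminus\mathcal S}$ has law $Q_{w_{\mathcal I\setminus\mathcal S}}$ under $P_3$ and is uniform under $P_4$.

Since $w_i^2\le C\theta^2(1+\|Z_i\|^2)$, the quantity $\Delta$ in Theorem 2 is at most $C\theta^2\max_j\Omega_j$, where

$$
\Omega_j=\sum_{i=1}^N\mathbf 1\{X_i\in\mathcal X_j\}(1+\|Z_i\|^2).
$$

We have $\mathbb Ee^{\Omega_j/4}\le(1+C/k)^N$, so $\mathbb E\max_j\Omega_j\le C(N/k+\log k)$. Theorem 2 and Jensen's inequality give

$$
P_3(\text{reject})\le P_4(\text{reject})+C\{\theta^2(N/k+\log k)\log(2m)\}^{1/3}. \tag{10}
$$

If $m=1$, the conditional rejection region is $\{y:\langle x,y\rangle>t\}$ for some $x$ and $t$. Both conditional laws are symmetric under $y\mapsto-y$. When $t\ge0$, the region has probability at most $1/2$ under $P_3$. When $t<0$, it has probability at least $1/2$ under $P_4$. Therefore

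$$
P_3(\text{reject})\le\tfrac12+P_4(\text{reject}). \tag{11}
$$

If $M=N$, then $\mathcal S=\mathcal I$ and $P_3=P_4$.

**5. Returning to the null.** Under $P_4$ and given $\mathcal G$, the vector $\varepsilon$ is uniform and independent of $R$. The $R_i$, $i\in\mathcal I$, are independent with laws $\frac12N(v_i,I_T)+\frac12N(-v_i,I_T)$. Replacing these laws by $N(0,I_T)$ produces $P_0$.

Each mixture has chi-squared divergence $\cosh(\|v_i\|^2)-1$ from $N(0,I_T)$. The total Kullback–Leibler divergence is at most $\sum_i\|v_i\|^4/2\le CN\theta^4$. Hence

$$
P_4(\text{reject})\le\alpha+C\sqrt N\theta^2. \tag{12}
$$

Combining (8), (9) and (12) with (10), with (11), or with $P_3=P_4$ proves (a), (b) and (c), respectively. ∎

### A.4 Proof of Proposition 2

By (3) and Markov's inequality, it suffices to show that $\mathbb P\{\Gamma(\tilde A)\ge\Gamma(A)\}\le\alpha\beta$. All $O_p$ bounds below are uniform over $N,M,m,\mu$ and $f$. Put $g_c=e^\top\mu+\delta_cf$. These functions are uniformly bounded, and $W_i=g_{A_i}(X_i)+e^\top Z_i$.

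**1. The statistic $\Gamma_1$.** We have $\sum_cq_c=\sum_cq_c\delta_c=0$ and $\sum_cq_c\delta_c^2=\|q\|^2$. Given $A$, the statistic $\Gamma_1(A)$ has variance $O(N)$ and mean

$$
\frac NK\sum_cq_c\big(\|g_c\|_2^2+1\big)=\frac NK\|q\|^2\|f\|_2^2 .
$$

Given the data, $\Gamma_1(\tilde A)$ has mean zero and variance at most $C\sum_iW_i^4$, so it is $O_p(\sqrt N)$. Thus $\|f\|_2\ge CN^{-1/4}$ suffices.

**2. Moments of the series terms.** Let $\omega=\int f\Phi$ and $\omega_c=\int g_c\Phi$. Bessel's inequality gives $\|\omega_c\|\le C$. Taylor approximation on each cube gives $\|f\|_2^2-\|\omega\|^2\le Cr^2$. Hence $\|\omega\|\ge\|f\|_2/2$ once $\|f\|_2/r$ exceeds a constant. Define

$$
\nu=\frac1K\sum_c\chi_c\otimes\omega_c=\frac1K\,\delta\otimes\omega,
$$

where $\delta=(\delta_1,\dots,\delta_K)$ and we used $\sum_c\chi_c=0$ and $\sum_c\delta_c=0$. Then $\|\nu\|\asymp\|f\|_2$, so it remains to show that $\|\nu\|\ge Cr$ suffices.

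Condition on $(A,\tilde A)$, and let $a$ be either allocation. The vectors $V_i(a_i)$ are independent with means $\chi_{a_i}\otimes\omega_{A_i}$. Their second-moment matrices are at most $CI$, because $W_i$ has a bounded second moment given $X_i$ and $\mathbb E[\Phi(X_i)\Phi(X_i)^\top]=I$. Put

$$
\nu_1=\sum_{i\le M}\chi_{A_i}\otimes\omega_{A_i},\qquad\nu_2(a)=\sum_{i>M}\chi_{a_i}\otimes\omega_{A_i}.
$$

Then

$$
\nu_1+\nu_2(A)=N\nu,\qquad\|\nu_1-M\nu\|=O_p(\sqrt M),\qquad\|\nu_2(\tilde A)\|=O_p(\sqrt N). \tag{13}
$$

The first statement follows from balance, and the second from the variance bound for sampling without replacement. For the third, group the terms by $A_i=c$. Given $A$, each sum $\sum_{i>M:A_i=c}\chi_{\tilde A_i}$ is a sample total drawn without replacement from $\{\chi_{A_i}:i>M\}$. Its variance is $O(N)$. The population total is $-\sum_{i\le M}\chi_{A_i}=O_p(\sqrt M)$, which bounds its mean.

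**3. The statistic $\Gamma_2$.** Given $(A,\tilde A)$, the statistic $\Gamma_2(a)$ is an inner product of two independent sums. Its mean is $\langle\nu_1,\nu_2(a)\rangle$, and its variance is at most

$$
C\big\{MNp+N\|\nu_1\|^2+M\|\nu_2(a)\|^2\big\}.
$$

By (13),

$$
\Gamma_2(A)-\Gamma_2(\tilde A)=M(N-M)\|\nu\|^2+O_p\big(\sqrt M\,N\|\nu\|+\sqrt{MNp}\big).
$$

This is positive with the required probability if $\|\nu\|^2\ge C\{1/M+\sqrt{p/(MN)}\}$. For $r=r_N^{\rm split}(M)$ and $p\asymp r^{-d/s}$, both terms in braces are $O(r^2)$.

**4. The statistics $\Gamma_3$ and $\Gamma_4$.** Now $M=0$. Write $\|S(a)\|^2=D+\mathcal U(a)$, where

$$
D=(1-1/K)\sum_iW_i^2\|\Phi(X_i)\|^2,\qquad\mathcal U(a)=\sum_{i\ne i'}\langle V_i(a_i),V_{i'}(a_{i'})\rangle .
$$

The term $D$ does not depend on $a$, and $D=O_p(Np)$. Let $\bar V_i$ be the conditional mean of $V_i(a_i)$, and let $V_i^\circ=V_i(a_i)-\bar V_i$. Then

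$$
\mathcal U(a)-\|\nu_2(a)\|^2=-\sum_i\|\bar V_i\|^2+2\sum_i\langle V_i^\circ,\nu_2(a)-\bar V_i\rangle+\sum_{i\ne i'}\langle V_i^\circ,V_{i'}^\circ\rangle .
$$

The right side has conditional second moment at most $C\{N\|\nu_2(a)\|^2+N^2p\}$. By (13),

$$
\mathcal U(A)=N^2\|\nu\|^2+O_p\big(N^{3/2}\|\nu\|+N\sqrt p\big),\qquad\mathcal U(\tilde A)=O_p(N\sqrt p). \tag{14}
$$

So $\|\nu\|^2\ge C\sqrt p/N$ suffices for $\Gamma_4$. When $r=N^{-2s/(4s+d)}$, we have $\sqrt p/N=O(r^2)$.

For $\Gamma_3$, put $m'=\lfloor m/2\rfloor$. The vectors $G_\ell$ are independent of the data and of $\tilde A$. Hence $\Gamma_3(a)^2=\|S(a)\|^2\,\Xi(a)$ for $a\in\{A,\tilde A\}$, where $\Xi(a)$ is distributed as the maximum of $m'$ independent $\chi_1^2$ variables.

As $m'\to\infty$, this maximum is $2\log m'-\log\log m'+O_p(1)$. For bounded $m'$, the maximum and its reciprocal are both $O_p(1)$. Thus $\Xi(\tilde A)/\Xi(A)=1+O_p(1/\log m)$ uniformly over $m\ge2$, whatever the dependence between the two maxima. Together with (14), this gives

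$$
\frac{\Gamma_3(A)^2-\Gamma_3(\tilde A)^2}{\Xi(A)}=N^2\|\nu\|^2+O_p\Big(N^{3/2}\|\nu\|+N\sqrt p+\frac{Np}{\log m}\Big).
$$

This is positive with the required probability if $\|\nu\|^2\ge C\{\sqrt p/N+p/(N\log m)\}$. For $r=r_N^{\max}(m)$ and $p\asymp r^{-d/s}$, both terms in braces are $O(r^2)$. ∎
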